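\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\chrrp}{CHR$^{\textrm{rp}}$}
\newcommand{\cmax}{c_{\max}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\probe}{\mathsf{probe}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Rule Matching meets Competitive Analysis\\[1ex]
{\normalsize A Meta-Complexity Result in Time and Space for\\
Ground Constraint Handling Rules with Static Priorities}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The meta-complexity theorems for Logical Algorithms and for Constraint Handling
Rules with priorities count the partial matches of one fixed join order, and
their implementations store all of them. This paper shows that for ground
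programs with static priorities and constant-time guards, neither choice has to
be made. We define a class of matching strategies that know the derivation in
advance, choose a join order for each partial match separately, cache failures,
materialize subjoins, and search without memory where they prefer. The class
contains RETE and TREAT under every join order. We then give one online
implementation that competes with all of these strategies. For any budget $M$
that is at least a fixed multiple of the store size, it uses $\mathcal{O}(M)$
space for matching. Its runtime is linear in the size of the goal, the number of
rule firings, and the cost of the best strategy of space $M$ for the same
derivation. The constants depend only on the program, and hashing and union-find
are counted at unit cost. For these programs, the result implies the prefix
firing bound for all join orders at once, and can be polynomially better than
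each of them.
\end{abstract}

\section{Introduction}
In Constraint Handling Rules (CHR) \cite{chr}, a rule fires when several stored
constraints together match its heads. Most of the runtime can go into looking
for such combinations. Ganzinger and McAllester \cite{la} bound this work for
their Logical Algorithms language by the number of \emph{strong prefix firings},
which are partial matches of the left-most heads of a rule. De Koninck
\cite{dk} extends their theorem to \chrrp{}, CHR with rule priorities
\cite{chrrp}.

Both theorems describe one way of matching. The heads are joined in a fixed
order and the partial matches are kept, as in RETE \cite{rete}. Another order
can be polynomially faster. So can TREAT \cite{treat} or LEAPS \cite{leaps},
which keep no partial matches and search from each new constraint instead. It
is noted in \cite{dk} that the implementation proposed there need not improve on
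the existing LEAPS-based one. A space bound, and a formal comparison of the
memory use of the two styles, are left open.

This paper asks whether a single implementation can be as good as the best way
of matching, on every run and for every amount of memory. To make the question
precise, we define \emph{matching strategies}. A strategy may join the heads in
a different order for each partial match, one head or one variable at a time. It
may remember that a subquery has no solution, materialize a subjoin, or run a
suspended depth-first search. It may revise these decisions at any moment, with
full knowledge of the future. Let $\OPT_r(M)$ be the least cost of a strategy
for rule $r$ that uses space $M$. For a goal of $n$ constraints and a derivation
of $D$ firings, our implementation takes
\[
\mathcal{O}\Bigl(n+D+\sum_r\OPT_r(M)\Bigr)\ \text{time}
\qquad\text{and}\qquad \mathcal{O}(M)\ \text{space}
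\]
besides the execution state (Theorem~\ref{thm:main}). It is told only the budget
$M$, which must be at least a fixed multiple of the store size. To bound the
runtime of a program, it therefore suffices to describe a good strategy in
hindsight. That strategy does not have to be implemented.

The result is for ground programs with static priorities and constant-time
guards, under the cost assumptions of \cite{dk}. The comparison is with
strategies on the same derivation, not with arbitrary algorithms. The constant
factors are very large, and we make no claim about practical performance.

\paragraph{Overview}
Section~\ref{sec:background} reviews the language and the known results.
Section~\ref{sec:strategies} translates a rule into an AND-OR graph and defines
strategies on it. The implementation is presented in Section~\ref{sec:impl}.
Section~\ref{sec:meta} proves the meta-complexity theorem, applies it to
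examples and compares it with the earlier bounds. Section~\ref{sec:conclusions}
concludes and discusses related work.

\section{\chrrp{} and its Meta-Complexity Results}\label{sec:background}
\subsection{Syntax and Semantics}\label{sec:language}
A program is a finite set of rules of the form
\[p::r\ @\ H_1,\ldots,H_l\ \backslash\ H_{l+1},\ldots,H_k\iff g\mid\mathit{Body}\]
with priority $p$, kept heads $H_1,\ldots,H_l$, removed heads
$H_{l+1},\ldots,H_k$ and guard $g$. A rule without removed heads is a
\emph{propagation rule}. The store contains constraints $c\#i$, whose
identifiers $i$ are issued in increasing order and never reused. A rule instance
is \emph{applicable} if it matches the heads with distinct stored constraints,
satisfies the guard and, for a propagation rule, is not yet in the propagation
history. Each step fires an applicable instance of highest priority. The choice
among such instances is free.

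Throughout, the program is fixed and its priorities are static. It is
\emph{ground}: stored constraints contain no variables, all variables of a rule
occur in its heads, and there are no built-in tell constraints. A guard conjunct
is a fixed test on the values of its variables. Guards and body arguments are
evaluated in constant time. A value occupies one word; compound terms are
hash-consed, and their table is counted with the store and the history as part
of the execution state. Logical Algorithms programs with static priorities are
covered through the translation of \cite[Section~3]{dk}.

As in \cite{dk}, hash table and union-find operations are assumed to take
constant amortized time. We write $n\geq1$ for the size of the initial goal, $D$
for the number of firings and $\cmax$ for the largest size of the store. There
are $\mathcal{O}(n+D)$ insertions and removals in total.

\subsection{Meta-Complexity Results}
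For such programs, the bound of Fr\"uhwirth \cite{atgb} is
$\mathcal{O}(D\sum_r\cmax^{k_r})$, where rule $r$ has $k_r$ heads. The bound of
\cite{la,dk} is $\mathcal{O}(n+P_s)$. Here $P_s$ counts the matches of a prefix
of the heads of a rule that exist in some state in which no rule of higher
priority is applicable.

\begin{example}[Two Stars]\label{ex:stars}
Consider the rule
\begin{verbatim}
    1 :: pair @ e(X,Y) \ a(X), b(Y) <=> paired(X,Y).
\end{verbatim}
Let the store contain $e(0,i)$, $e(i,0)$, $a(-i)$ and $b(-i)$ for
$1\leq i\leq m$. Rules of lower priority insert and remove $a(0)$ and $b(0)$,
each $m$ times, so that $n+D=\mathcal{O}(m)$. Rule \texttt{pair} never fires.
Whichever two heads are placed first, there are at least $m^2$ strong prefix
firings. Searching from the new constraint is no better, because a new $a(0)$
has $m$ candidates for either of the other heads. Example~\ref{ex:forest} shows
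that our implementation takes $\mathcal{O}(m)$ time on this rule.
\end{example}

\section{Translating Rules into AND-OR Graphs}\label{sec:strategies}
In each state, the engine asks the rules for an applicable instance in order of
priority, and fires the first instance that is returned. We now fix one rule $r$
with $k$ heads. The states in which $r$ is asked are its \emph{requests}. They
are numbered $1,\ldots,T$, where $T\leq D+1$, and only the store and history at
these requests matter below.

\subsection{The Translation Schema}
\subsubsection{Conditions and Indexes}
Give head $H_j$ a new variable $I_j$ for the identifier, and let $V_j$ consist
of $I_j$ and the variables of $H_j$. The set $C$ of \emph{conditions} of $r$
contains the heads $H_j\#I_j$, the guard conjuncts, the disequalities
$I_i\neq I_j$ for different heads with the same predicate and, for a propagation
rule, the history test on $I_1,\ldots,I_k$. We only bind the $I_j$ to
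identifiers that have already been issued. A ground condition that is false then
remains false at all later requests.

For a head $j$, disjoint sets $X,Y\subseteq V_j$ with $Y\neq\emptyset$, and
values $x$ for $X$, the \emph{index list} $(j,X,Y,x)$ has an entry for each
tuple $y$ such that some stored constraint matches $H_j\#I_j$ with $X=x$ and
$Y=y$. Such a constraint \emph{supports} the entry. An entry lives for a maximal
run of consecutive requests at which it is supported. If $y$ returns later, it
forms a new entry. The \emph{stamp} of an entry is the least identifier that
supports it at its first request, and lists are ordered by stamp. Every
supporter has an identifier at least as large as the stamp. The stamp of a new
entry exceeds all identifiers issued by the previous request, so lists grow at
the end.

\subsubsection{Queries and Methods}
\begin{definition}[Query]
A query $q=(S,\theta,\tau)$ consists of a set $S\subseteq C$, a ground
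substitution $\theta$ for some variables of $S$, and a bound $\tau$ that is an
issued identifier or $\infty$. Every unbound variable of $S$ must occur in a
head in $S$. A query is either \emph{plain} or \emph{tabled}, and a tabled query
does not contain the history test.

A \emph{solution} of $q$ is an extension $\sigma$ of $\theta$ to the variables
of $S$ that satisfies $S$, with $\sigma(I_j)\leq\tau$ for each head $j$ in $S$
that is not ground under $\theta$. The query has \emph{failed} if a condition in
$S$ is ground under $\theta$ and false. It is \emph{total} if $\theta$ binds all
variables of $S$.
\end{definition}
The \emph{root} is the plain query $(C,\emptyset,\infty)$. Its solutions are the
applicable instances. Queries are the OR-nodes of the graph. A query
$q=(S,\theta,\tau)$ has an edge to each of the following \emph{methods}, which
are the AND-nodes. A method belongs to a single query, and has edges to further
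queries called its \emph{premises}. Unless stated otherwise, a premise is tabled
if and only if $q$ is. For a head $j$, let $X_j$ be the part of $V_j$ that is
bound by $\theta$.
\begin{description}
\item[Scan.] There is one for each head $j$ in $S$ and each non-empty
$Y\subseteq V_j\setminus X_j$. For each entry $y$ of the list
$(j,X_j,Y,\theta|_{X_j})$ with stamp at most $\tau$, it has an edge to
$(S,\theta\cup y,\tau)$.
\item[Seed.] This method exists if $\tau=\infty$ and $q$ is not total. For each
non-ground head $j$ in $S$ and each entry $y$ of
$(j,X_j,V_j\setminus X_j,\theta|_{X_j})$, it has an edge to
$(S,\theta\cup y,(\theta\cup y)(I_j))$.
\item[Lift.] This method exists if $\tau<\infty$. Its only premise is
$(S,\theta,\infty)$.
\item[Relax.] There is one for each plain query $(S',\theta',\infty)$ with
$S'\subsetneq S$ and $\theta'\subseteq\theta$. That query is its only premise.
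\item[View.] There is one for each tabled query $q'=(S',\theta',\infty)$ with
$S'\subsetneq S$ and $\theta'\subseteq\theta$, such that some variable of $S'$
is not bound by $\theta$. It has a \emph{base edge} to $q'$. For each solution
$\sigma$ of $q'$ that agrees with $\theta$, it has an edge to
$(S,\theta\cup\sigma,\tau)$.
\item[Record.] This method exists if $q$ is tabled and total. It has no edges.
\item[Walk.] This method exists if $q$ is plain, $S=C$ and $\tau<\infty$. It has
no edges.
\end{description}
Scan is an indexed join step. Seed splits the solutions according to their most
recent constraint, and Lift undoes that restriction. Relax lets many queries
share the failure of a subquery, and View joins with a materialized subquery. An
edge that stems from an entry or a solution lives as long as that entry or
solution does. All other edges are permanent.

Order the queries lexicographically by $|S|$, by the number of unbound
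variables, and by whether $\tau$ is finite, with $\tau=\infty$ first. Every
premise of a method of $q$ is smaller than $q$. Hence the nodes have ranks in
$\{1,\ldots,d\}$ that decrease along every edge. Both $d$ and the number of
methods of a query are bounded by constants that depend only on $r$.

\subsubsection{Walks}
Let $q$ have a Walk method. The Scan methods of $q$, and those reached from it
by further Scans, never gain edges. The solutions of their queries can only
disappear. This allows a search that forgets its past.

A \emph{walk} for $q$ is a depth-first search from $q$ that stores only its
current branch. It leaves a failed query at once, and rests at a total query
that has not failed. At any other query, it chooses one Scan method, enters the
premises of its living edges in list order, and then leaves. A walk can be
suspended and resumed at a later request. If an edge on its branch has died or a
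query on it has failed, it abandons the branch from that point on. Its
\emph{trace} is the tree of queries entered so far. It is \emph{finished} if it
has left $q$, and it \emph{holds an instance} if it rests at a solution of $q$.

Call a trace node \emph{intact} if no edge on the branch to it has died, and no
query on that branch, itself included, has failed. Death and failure are
permanent, which gives the following property.
\begin{itemize}
\item[(W)] An intact node that has been left is not total, and each living edge
of its chosen Scan leads to a node that has been left. For an intact inner node
of the current branch, the same holds for the living edges that precede the edge
on the branch.
\end{itemize}

\subsection{Matching Strategies}
\begin{definition}[Configuration]
A configuration consists of a finite set of edges, called \emph{links}, and
finitely many walks, at most one per Walk method. A query is \emph{closed} if it
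has failed or one of its edges is a link. A Walk method is closed if its walk is
finished. Any other method is closed if all its edges are links. The
configuration is \emph{sound below} $\rho$ if every target of a link that has
rank less than $\rho$ is closed.
\end{definition}
We say that $\sigma$ is \emph{recorded for} $S$ if the edge to the Record method
of some query $(S,\sigma,\tau)$ is a link.

\begin{lemma}[Soundness]\label{lem:sound}
Let $q=(S,\theta,\tau)$ be closed in a configuration that is sound below
$\rank(q)$. If $q$ is plain, it has no solution. If $q$ is tabled, all its
solutions are recorded for $S$.
\end{lemma}
\begin{proof}
We use induction on the rank. Let $\sigma$ be a solution. Then $q$ has not
failed, so it has a link to a closed method, whose premises are closed too.

For Scan, Seed, Lift and View, it suffices to find a premise with conditions $S$
that is solved by $\sigma$. For Scan, take the entry $\sigma|_Y$, whose stamp is
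at most $\sigma(I_j)\leq\tau$. For Seed, take the non-ground head with the
largest $\sigma(I_j)$. Lift has only one premise. For View, take the restriction
of $\sigma$ to the variables of $S'$.

For Relax, that restriction would solve a closed plain query, which is
impossible. For Record, $\sigma=\theta$ is recorded. For Walk, the argument for
Scan together with (W) leads from each intact node that has been left and is
solved by $\sigma$ to a child with the same properties. This is impossible in a
finite trace.
\end{proof}

If the root and all targets of links are closed, the configuration thus proves
that there is no applicable instance. When there is an instance, we require that
one can be read off without further search.

\begin{definition}[Exposure]\label{def:expose}
A query is \emph{live} if it is plain and has a solution. A \emph{selection}
picks one unlinked edge of every method that has one. An \emph{open path} is a
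path whose queries are all live and which leaves methods by selected edges only.
A node $v$ \emph{exposes} an instance if for every selection, either
\begin{enumerate}
\item an open path from $v$ ends in a Walk method whose walk holds an instance,
or
\item there is an applicable instance $\sigma$ such that for each head $j$, some
open path from $v$ ends in a query that binds $I_j$ to $\sigma(I_j)$.
\end{enumerate}
A node is \emph{settled} if it is closed or exposes an instance.
\end{definition}
Paths of length zero are allowed. The quantification over all selections keeps a
strategy from guessing the instance. Without it, pointing at a clique in a graph
would be free, and a competitive implementation would detect cliques of every
fixed size in linear time.

\begin{definition}[Strategy]
A strategy is a sequence of configurations, one per request, in each of which
the root and all targets of links are settled. Between requests, links may be
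added and deleted, and walks may be started, continued and discarded. The
strategy starts from the empty configuration. Its \emph{cost} is the number of
times a link is added, plus the number of times a walk enters a query.

The \emph{size} of a configuration is its number of walks and links, where all
links from one closed Scan method into failed queries together count as one. The
\emph{space} of a strategy is the largest size of its configurations. We write
$\OPT_r(M)$ for the least cost of a strategy of space at most $M$.
\end{definition}
The discount reflects that a matcher need not remember the candidates it has
rejected for good. Note that a strategy is chosen for the whole sequence of
requests, and pays nothing for making its decisions.

\subsection{Examples}
\begin{example}[RETE]\label{ex:rete}
Fix an order $\pi$ of the heads. Link the root to the Scan that binds all
variables of the first head, and link all edges of this Scan. Continue with the
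next head at every premise that is neither failed nor total. A total query that
has not failed is an applicable instance, so all targets are settled.

The queries reached in this way are the partial matches for $\pi$, including the
empty one and those that have just failed a test. Let $P_r(\pi)$ be their number
over the whole run. Let $W_r(\pi)$ be the largest number of them that have not
failed at any one request; these are the ones RETE stores. Each edge is linked
during one interval of requests, so the cost is at most $2P_r(\pi)$. The space
is at most $3W_r(\pi)$.
\end{example}

\begin{example}[Search without Memory]\label{ex:treat}
Link the root to its Seed method, link all edges of that method, and link each
premise to its Walk method. At each request, continue every walk until it is
finished or holds an instance. The space is at most $3k\cmax+1$. Up to a
constant factor, the cost is at most the total size of the search trees that
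start at new constraints, under any join orders. This is the cost of TREAT. As
in LEAPS, a search stops at each instance it finds, although here every pending
search is charged up to its next instance.
\end{example}

\section{Implementing All Strategies at Once}\label{sec:impl}
\subsection{Overview}
The implementation has one matcher per rule, which maintains a configuration $K$
of its own. Its unit of work is a \emph{probe}, which tries every method of a
query but only one edge of a method. The depth is bounded, so a probe takes
constant time. It nevertheless follows any given strategy along some branch.

The other branches leave useless links behind, and keeping those up to date
could be expensive. The matcher cannot tell them from the useful ones. Therefore,
each time it probes a node in order to repair it, it also deletes one link into
that node. If the strategy has this link, the probe makes up for the loss. If
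not, the matcher is rid of an obligation. Memory is reclaimed by charging rent
to everything that is kept.

\subsection{Universal Walks}
In place of walks, $K$ contains \emph{universal walks}, which try all Scan
methods side by side. The state of a universal walk at a query $x$ is either
\emph{done}, or has a \emph{position} for each Scan method of $x$, initially
$0$. For the edge whose stamp equals the position, it may have a substate, which
is a state at the premise of that edge. A \emph{round} at $x$ works as follows.
\begin{enumerate}
\item If $x$ has failed, the state becomes done. Otherwise, if $x$ is total, its
substitution is reported as an instance.
\item If neither is the case, take for each Scan method the first living edge
$e$ whose stamp is at least the position. If there is none, the state becomes
done and the round stops. Otherwise, move the position to the stamp of $e$,
start a fresh substate unless there is one for $e$, and perform a round on it.
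If the substate is then done, discard it and increment the position.
\end{enumerate}
A state has constant size, and a round takes a constant number of steps. By
induction, a state is done only if its query has no solution, and a position
never moves past an edge whose premise has a solution. A universal walk counts
as finished when its top state is done. Lemma~\ref{lem:sound} thus holds for
$K$.

We compare a universal walk with the trace of an ordinary walk for the same
query. A trace node is \emph{passed} by a state if the state is done, or the
position has moved past the first edge on the branch to the node, or the node is
passed by the substate for that edge. A passed node stays passed in later
rounds.

\begin{lemma}[Catching Up]\label{lem:walk}
Let a walk be finished or hold an instance, and let a universal walk for the
same query not be done. Then one round reports an instance or passes a new node
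of the trace.
\end{lemma}
\begin{proof}
We follow the round down the trace. We maintain that the current node $x$ has
been left or lies on the branch to the held instance, that its proper ancestors
are intact and the edge into it is alive, and that it was not passed before the
round. This holds at the top.

If the state at $x$ becomes done, then $x$ is newly passed. If $x$ is total and
has not failed, an instance is reported. Otherwise $x$ is intact, and the round
takes an edge $e$ of the Scan that the walk chose at $x$. If $x$ has been left,
then by (W), $e$ leads to a node that has been left. If $x$ lies on the branch
to the held instance, the next edge of that branch has a premise with a
solution. So $e$ is that edge, or precedes it and (W) applies. The child along
$e$ was not passed before, since substates that are done are discarded. We
continue with this child. The descent ends because the trace is finite.
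\end{proof}

\subsection{The Scheduler}
Every node has a \emph{credit}, initially $0$. For a node $v$ that is not
closed, $\probe(v)$ is defined as follows.
\begin{itemize}
\item If $v$ is a query, make a step on each of its edges.
\item If $v$ is a Walk method, perform one round of its universal walk, creating
it if needed, and increment the credit of $v$.
\item If $v$ is any other method, make a step on one unlinked edge. For a View,
take the base edge whenever it is unlinked.
\end{itemize}
A \emph{step} on an edge $(v,u)$ calls $\probe(u)$ if $u$ is not closed. If $u$
is closed, it links the edge and increments the credit of $v$.

A call \emph{succeeds} if one of its rounds reports an instance, or if an
applicable instance can be assembled from the identifiers bound in the queries
probed during the call. There are constantly many combinations to try. A node is
\emph{violated} if it is the target of a link but is not closed. The scheduler
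answers a request as shown below. The load and the flush operation are defined
in Section~\ref{sec:data}, and the threshold $B$ in Section~\ref{sec:meta}.
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\begin{description}
\item[1. Flush] While the load exceeds $B$, flush.
\item[2. Select] If there is a violated node, let $v$ be one of least rank.
Otherwise, if the root is closed, answer that there is no instance; if it is
not, let $v$ be the root.
\item[3. Probe] Call $\probe(v)$. If the call succeeds, answer with the instance
found.
\item[4. Release] If $v$ was selected as a violated node, delete one link into
$v$, even if $v$ is now closed. Go to 1.
\end{description}
\end{minipage}}
\end{center}
When $v$ is selected, $K$ is sound below $\rank(v)$. It remains so during the
probe, which only adds links to closed nodes. By Lemma~\ref{lem:sound}, all
answers are correct.

\subsection{Data Structures}\label{sec:data}
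\paragraph{Lists.}
At a request, the matcher first applies the net changes to the store since its
previous request. It handles the insertions in order of identifier and then the
removals, using a support counter for each index entry. Recorded solutions are
kept in \emph{table lists}, one for each set $S'$, each subset of its variables
and each tuple of values for that subset. A solution is appended when it is
first recorded, and dies when one of its heads becomes false. Suppose the base
edge of a View is linked and $K$ is sound below the rank of the View. By
Lemma~\ref{lem:sound}, its other edges then correspond exactly to the entries of
one table list.

\paragraph{Nodes.}
A node gets a \emph{descriptor} in a hash table when it is first needed. A
method has a cursor in each of the at most $k$ lists that it reads. Edges beyond
the cursor are unlinked. An edge up to the cursor is either linked or
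\emph{reopened}, meaning that its link was deleted. Links and reopened edges are
stored as \emph{items}, which are chained to their end points and to their list
entry. There is one exception. A link from a Scan into a query that has already
failed is \emph{implicit}: the cursor moves over it and nothing is stored. The
\emph{load} is the number of descriptors and items. Let $\beta\geq1$ be a
constant such that the call in step 3 raises the load by at most $\beta$ and
issues at most $\beta$ credits.

\paragraph{Flushing.}
A flush first reduces each Scan descriptor. Its items with a failed target
become implicit links, and its other items become reopened edges. The
\emph{rent} of the descriptor is one plus its number of remaining items. The
rent of a universal walk is one. A Scan descriptor or universal walk whose
credit is at least its rent is kept, and the rent is subtracted from its credit.
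All other descriptors and items are discarded together with their credits, and
so are the table lists. Afterwards, all links end in failed queries, and the
load equals the rent just paid.

\begin{lemma}[Scheduler Costs]\label{lem:costs}
Let $B\geq\beta$. If step 3 is executed $N$ times, then there are at most
$2\beta N/B$ flushes, and the matcher takes $\mathcal{O}(n+D+N)$ time and
$\mathcal{O}(\cmax+B)$ space.
\end{lemma}
\begin{proof}
The load at a flush exceeds $B$. It is at most the rent paid at the previous
flush plus the growth since then. The loads at all flushes therefore sum to at
most $2\beta N$. This bounds both the number of flushes and their time. The load
never exceeds $B+\beta$.

A change to the store affects constantly many index entries. Removing the items
and table entries that die is charged to their creation. Each table entry stems
from a link to a Record method, which stays until the next flush. A cursor sits
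on the last entry it has handled, or on the list header. The cursors on one
entry form a \emph{block}. When the entry dies, its block is united with that of
its predecessor. So we can test in constant time whether a node is closed and,
if it is not, find an unlinked edge. For a View this needs soundness below its
rank, which holds whenever the test is made.

It remains to implement step 2. Consider the methods that are the target of a
link and read a list, other than Scans with finite $\tau$. Each block keeps
these methods in one doubly linked chain per rank, and chains are concatenated
when blocks are united. A non-empty chain is \emph{active} if its block is not
at the end of the list. All its members are then violated. We keep a set of
active chains for each rank, at constant cost per operation. In addition, step 4
puts the source of the deleted link in a set of \emph{suspects} for its rank.
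Step 2 goes through the ranks in increasing order. It returns a member of an
active chain if there is one. Otherwise it examines the suspects, discarding
those that are not violated. Each discard is charged to an execution of step 4.

Let $v$ be a violated node of least rank. It was closed when it received the
links that now enter it, and there has been no flush since. If step 4 has
deleted one of its own links since it was last closed, it is still a suspect.
Otherwise it is a method that has gained an edge, which is still unlinked. For a
View, the base edge is then still linked, so the new solution is in the table.
In all cases the new entry lies beyond the cursor, and $v$ is in an active
chain. Hence step 2 is correct.

Finally, the hash tables and the union-find structure are rebuilt whenever more
than half of their elements are obsolete. This keeps the space linear in $\cmax$
and the load, at constant amortized cost.
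\end{proof}

\section{A Competitive Meta-Complexity Result}\label{sec:meta}
Let $\gamma=\beta(\beta+1)^d$. For a memory budget $M$, the matcher uses the
threshold
\[B=4\beta(\gamma+1)M.\]
We allow $M=\infty$, in which case it never flushes.

For the analysis, fix a strategy of space at most $M$ for the requests that the
matcher receives. Let $K^*$ be its configuration at the current request. For a
node $x$ other than a Walk method, let $s_x$ be the number of links of $K^*$
that leave $x$, and let $c_x$ be the number of these that are also in $K$. For a
Walk method $x$, let $s_x$ be the size of the trace of its walk in $K^*$, and
let $c_x$ be the number of trace nodes passed by its universal walk in $K$. A
missing walk has an empty trace, and a missing universal walk passes nothing.
With $\kappa_x$ the credit of $x$, we define
\[\Phi=\sum_x\bigl(s_x-\min(c_x,\kappa_x)\bigr)\ \geq\ 0.\]
A probe never increases $\Phi$. It decreases $\Phi$ whenever it adds a link of
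$K^*$ or passes a new trace node, because $c_x$ and $\kappa_x$ then both grow.

\begin{lemma}[Progress]\label{lem:progress}
Let $K$ be sound below $\rank(v)$. Let $v$ be settled in $K^*$ and not closed in
$K$. Then $\probe(v)$ succeeds or decreases $\Phi$.
\end{lemma}
\begin{proof}
We use induction on $\rank(v)$. If $v$ is a Walk method, the claim is
Lemma~\ref{lem:walk}. Otherwise, suppose that the call neither succeeds nor
decreases $\Phi$. Then
\begin{itemize}
\item[($*$)] no step during the call is made on a link of $K^*$.
\end{itemize}
Indeed, such a step either adds that link to $K$, or probes its target. The
target is settled in $K^*$ and has a smaller rank than $v$, so the induction
hypothesis would apply to it.

Assume that $v$ is closed in $K^*$. If it is a query, it has not failed, so one
of its edges is a link of $K^*$. If it is a method, all of them are. Both cases
contradict ($*$).

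So $v$ exposes an instance in $K^*$. For each method on whose edges the call
makes a step, select the edge of the first such step. By ($*$), this edge is
unlinked in $K^*$. Complete the selection arbitrarily. Consider an open path
from $v$ that ends in a query, or in a Walk method that holds an instance in
$K^*$. No node on this path is closed in $K$ when the call reaches it. For the
queries, which are live, this is Lemma~\ref{lem:sound}. An inner method has an
edge to a live query, and by soundness this edge is not a link. A final Walk
method belongs to a query with a solution, so its universal walk is not done.

A probed query makes a step on all its edges, and a probed method makes one on
its selected edge. Hence every node on the path is probed. In the first case of
Definition~\ref{def:expose}, Lemma~\ref{lem:walk} now gives a contradiction. In
the second case, the call meets all identifiers of an applicable instance, and
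so it succeeds.
\end{proof}

\begin{lemma}[Flushing Cost]\label{lem:flush}
A flush increases $\Phi$ by at most $M$.
\end{lemma}
\begin{proof}
We show that the term of each node $x$ grows by at most the contribution of $x$
to the size of $K^*$.

Let $x$ be a Walk method with a walk in $K^*$. If its universal walk is kept,
$\kappa_x$ drops by one. If not, $\kappa_x$ was zero already.

Let $x$ be a Scan that is closed in $K^*$ and has an edge to a failed query. Let
$z$ be the number of its edges to queries that have not failed. Then $x$
contributes $z+1$ to the size, and its rent is at most $z+1$. If its descriptor
is kept, $c_x$ drops by at most $z$ and $\kappa_x$ by at most $z+1$. If not,
then $\kappa_x\leq z$ held before the flush. Either way, $\min(c_x,\kappa_x)$
drops by at most $z+1$.

Every other node contributes $s_x$ to the size, and its term lies between $0$
and $s_x$.
\end{proof}

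\begin{theorem}\label{thm:main}
Consider a ground \chrrp{} program with static priorities and at most $k$ heads
per rule, under the assumptions of Section~\ref{sec:language}. Let it be
executed by our implementation with a budget $M\geq3k\cmax+1$. Then every
request is answered correctly, and the runtime is
\[\mathcal{O}\Bigl(n+D+\sum_r\OPT_r(M)\Bigr),\]
where $\OPT_r(M)$ is taken over the requests of rule $r$ in this execution. The
space used besides the execution state is $\mathcal{O}(M)$. The hidden constants
depend only on the program.
\end{theorem}
\begin{proof}
Fix a rule $r$ and a finite initial part of the execution, with $T$ requests for
$r$. By Example~\ref{ex:treat}, there is a strategy of space at most $M$ for
these requests. Take one of least cost. Among the $N$ executions of step 3, let
$a$ be the number of unsuccessful probes of the root, and $b$ the number of
unsuccessful probes of violated nodes. At most $T$ probes succeed. Let $F$ be
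the number of flushes.

We first bound $b$. Let $\Psi$ be the sum of $(\beta+1)^{\rank(x)}$ over all
links $(x,y)$ of $K$ that are stored as items. A probe of $v$ adds at most
$\beta$ links, whose sources have rank at most $\rank(v)$. It therefore raises
$\Psi$ by at most $\beta(\beta+1)^{\rank(v)}\leq\gamma$. If it is an
unsuccessful probe of a violated node, step 4 deletes a link into $v$. This link
is stored as an item, since $v$ is not a failed query, and its source has rank
at least $\rank(v)+1$. Steps 3 and 4 together then lower $\Psi$ by at least one.
Nothing else increases $\Psi$. So $b\leq\gamma(a+T)$, and
\begin{equation}\label{eq:N}
N\leq(\gamma+1)(a+T).
\end{equation}

Next we bound $a$, using $\Phi$, which is initially zero.
\begin{itemize}
\item When an edge dies, or the strategy deletes a link or discards a walk,
$\Phi$ does not increase.
\item When the strategy adds a link or a trace node, $\Phi$ increases by at most
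one.
\item The root is settled in $K^*$. By Lemma~\ref{lem:progress}, each
unsuccessful probe of the root decreases $\Phi$.
\item Step 4 increases $\Phi$ by at most one, and only if the deleted link is in
$K^*$. In that case $v$ is settled in $K^*$, so the preceding probe has
decreased $\Phi$ by Lemma~\ref{lem:progress}.
\item By Lemma~\ref{lem:flush}, a flush increases $\Phi$ by at most $M$.
\end{itemize}
Hence $a\leq\OPT_r(M)+FM$, where the last term is absent if $M=\infty$. By
Lemma~\ref{lem:costs}, the choice of $B$ and \eqref{eq:N},
\[FM\leq\frac{2\beta NM}{B}=\frac{N}{2(\gamma+1)}\leq\frac{a+T}{2}.\]
It follows that $a\leq2\OPT_r(M)+T$ and $N\leq2(\gamma+1)(\OPT_r(M)+T)$.

This holds for every finite initial part, so each request is answered after
finitely many probes. We have seen that the answers are correct. As $T\leq D+1$,
the time and space bounds follow from Lemma~\ref{lem:costs} by summing over the
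rules.
\end{proof}

\subsection{Examples}
In each example we only describe a strategy. The implementation is the same
throughout.

\begin{example}[Two Stars, Continued]\label{ex:forest}
Take rule \texttt{pair} of Example~\ref{ex:stars}. Let the $e$ constraints form
a fixed bipartite graph that is a union of $\alpha$ forests, and let the $a$ and
$b$ constraints change arbitrarily. For a vertex $x$, let $w(x)$ be the number
of insertions and removals of its $a$ or $b$ constraints in the whole run.

Link the root to the Scan that binds all variables of head $e$, and link all its
edges. Consider the premise for $e(x,y)$ with $w(x)\leq w(y)$; the other case is
symmetric. While no $a(x)$ is stored, link it to its Scan of $a(x)$, which has
no edges. At other times, link it to its Scan of $b(y)$, which either has no
edges or exposes an instance. The cost is
$\mathcal{O}(n+\sum_{e(x,y)}\min(w(x),w(y)))$. As in \cite{cn}, root each forest
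and charge each edge to its child vertex. The sum is then at most
$\alpha\sum_xw(x)$. So the rule is matched in $\mathcal{O}(\alpha(n+D))$ time
and $\mathcal{O}(\cmax)$ space, although the matcher knows neither the forests
nor $w$.
\end{example}

\begin{example}[Hierarchical Rules]
Take a guard-free rule that removes a head and whose heads have distinct
predicates. Assume that for any two variables, the sets of heads in which they
occur are nested or disjoint. The variables then form a forest in which each
$V_j$ is a path from a root to the leaf $I_j$. For a variable $X$ and values
$\theta$ for its ancestors, let $q(X,\theta)$ be the plain query that consists
of the heads containing $X$, with $\tau=\infty$. Let $m(X,\theta)$ be its Scan
that binds $X$ alone, in a head that is fixed for each $X$.

A premise of $m(X,\theta)$, with substitution $\theta'$, has a solution if and
only if $q(X',\theta')$ has one for each child $X'$ of $X$. It reaches these
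queries through Relax methods, or equals the query of its only child. Link every
edge of every $m(X,\theta)$ whose premise has no solution. Also link the path
from that premise to $m(X',\theta')$, for the first child whose query has no
solution. Treat the root like a premise whose children are the roots of the
forest. All targets of links are closed. All unlinked edges of these Scans lead
to live queries, so the root is closed or exposes an instance.

A change to one constraint affects only constantly many edges and premises,
namely those whose substitution is part of its match. Hence the rule is matched
in $\mathcal{O}(n+D)$ time and $\mathcal{O}(\cmax)$ space. This is the amortized
counterpart of the constant update time in \cite{bks}.
\end{example}

\begin{example}[Triangles]
Take a guard-free rule that removes the heads $r(X,Y)$, $s(Y,Z)$ and $t(Z,X)$,
and assume that the store has no duplicates at its requests. Write $c=\cmax$.
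Cut the run into phases of $c$ store changes, so that at most $2c$ constraints
are stored during a phase. Call a value \emph{heavy} in a phase if it occurs in
more than $\sqrt c$ of them. There are $\mathcal{O}(\sqrt c)$ heavy values.

Link the root to its Seed method and link all its edges. We describe the premise
for $r(x,y)$; the other heads are symmetric. If $x$ or $y$ is not heavy, use a
walk that first scans the partners at that value. It enters
$\mathcal{O}(\sqrt c)$ queries. If both are heavy, link through Lift to the View
whose base query consists of $s(x',Z)$ and $t(Z,x)$ with $x'=y$, and link its
base edge. This View is closed or exposes an instance.

The base queries of all heavy pairs are kept closed throughout the phase, using
two Scans followed by Record. Charge each pair of partners to the one that
appears last. Each constraint then accounts for $\mathcal{O}(1)$ links per heavy
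value. A phase thus costs $\mathcal{O}(c^{3/2})$, even if everything is rebuilt
at its start. With a budget of order $c^{3/2}$, the rule is matched in
$\mathcal{O}((n+D)\sqrt c)$ time. This equals the bound of \cite{triangles} for
maintaining triangle counts, yet the matcher computes no degrees or thresholds.
\end{example}

\subsection{Comparison with the Prefix Firing Bound}
\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, choose for each rule $r$ any
order $\pi_r$ of its heads with $3W_r(\pi_r)\leq M$. Then the runtime is
$\mathcal{O}(n+\sum_rP_r(\pi_r))$. For $M=\infty$, it is
$\mathcal{O}(n+\sum_r\min_\pi P_r(\pi))$.
\end{corollary}
\begin{proof}
Use the strategy of Example~\ref{ex:rete}. Every fired instance is a partial
match of full length, so $D\leq\sum_rP_r(\pi_r)$.
\end{proof}
A rule is asked only when no rule of higher priority is applicable. For the
textual orders, we therefore have $\sum_rP_r(\pi_r)=\mathcal{O}(1+P_s)$, where
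the constant accounts for failed matches that use a constraint twice. For ground
programs with static priorities, the corollary thus contains the bound of
\cite{dk}. It attains that bound with a budget proportional to the store and the
RETE memory. Examples~\ref{ex:stars} and~\ref{ex:forest} show that
Theorem~\ref{thm:main} can give a linear bound where every order gives a
quadratic one.

\subsection{Comparison with the ``As Time Goes By'' Approach}
The bound of \cite{atgb} needs no stored partial matches, so we compare it with
a linear budget. For a head $j$, give weights $\lambda_i\geq0$ to the other
heads, such that each variable of the rule outside $H_j$ occurs in heads of
total weight at least one. Identifier variables are not counted here. Let
$\rho_r$ be the least possible total weight, maximized over $j$. Then
$\rho_r\leq k_r-1$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, suppose that the store has no
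duplicates at the requests of $r$. Then $r$ is matched in
$\mathcal{O}((n+D)\,\cmax^{\rho_r})$ time, already for $M=3k\cmax+1$.
\end{corollary}
\begin{proof}
In Example~\ref{ex:treat}, let each walk follow Generic Join \cite{nrr}. Let
$N_i(\theta)$ count the constraints that match head $i$ consistently with
$\theta$ at the request where the walk starts. Put
$N(\theta)=\prod_iN_i(\theta)^{\lambda_i}$. If some $N_i(\theta)$ is zero, the
walk scans head $i$, which gives no edges. Otherwise it binds the next variable
by scanning the head with the least $N_i(\theta)$ among those that contain it.
This Scan has at most $N(\theta)$ edges. By H\"older's inequality, the values of
$N$ at the premises where no count is zero sum to at most $N(\theta)$. So each
level of the trace has at most $\cmax^{\rho_r}$ nodes. The identifiers are bound
last, with at most one candidate each. There are $\mathcal{O}(n+D)$ walks.
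\end{proof}

\section{Conclusions}\label{sec:conclusions}
We have presented an implementation of ground \chrrp{} with static priorities
that needs no join order and no decision on which partial matches to keep. For
every budget above a fixed multiple of the store size, it matches the cost and
space of every strategy of Section~\ref{sec:strategies} up to constant factors,
apart from time linear in $n+D$. Within this class, the asymptotic choice
between storing partial matches and searching for them comes down to the choice
of $M$.

\subsection{Related Work}
The closest results are those of Ganzinger and McAllester \cite{la} and De
Koninck \cite{dk}. Our blocks of cursors are a variant of their prefix blocks.
Join ordering for CHR is studied with cost estimates in \cite{joinorder}. Eddies
\cite{eddies} choose a join order per tuple, and adaptive caching
\cite{acaching} adds and drops subjoin caches at runtime. Both are guided by
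observed statistics. To our knowledge, no earlier rule matcher has been shown to
be competitive in time and space with an offline choice of join orders, caches
and views.

In database theory, Minesweeper \cite{minesweeper} relates the time of a static
join to the size of a certificate for the instance. For joins under updates,
worst-case bounds are given in \cite{bks,triangles} and, for arbitrary joins, in
\cite{heavylight}. Those algorithms also count or enumerate the results, which a
matcher need not do. We do not improve their worst-case exponents, nor claim
that all their plans are strategies in our sense. Our guarantee concerns the
individual run.

Several ingredients are classical. Running all alternatives side by side goes
back to Levin \cite{levin}. Links resemble the justifications of truth
maintenance \cite{doyle} and the watched literals of SAT solvers \cite{chaff}.
Comparing with an offline optimum that has less memory is due to Sleator and
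Tarjan \cite{st}. Balancing the cost of keeping something against the cost of
giving it up, and flushing when full, appear in \cite{kmrs}. Our rent follows
Young's Landlord algorithm \cite{young}. Brodal and Fagerberg \cite{bf} analyse
dynamic edge orientations against an offline optimum. Bhattacharya et al.\
\cite{chasing} bound the number of changes competitively for general packing and
covering constraints, without aiming at update time. The step added here is the
pairing of each probe with the release of one incoming link. It lets the
comparison pass through a graph of shared intermediate results at constant cost
per operation.

\subsection{Future Work}
The theorem of \cite{dk} also covers dynamic priorities and built-in tell
constraints, and ours does not. For dynamic priorities, a strategy should be
allowed to postpone the repair of nodes whose priority has not been reached. For
unification, the index lists would have to be merged.

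The class of strategies could also be enlarged. It has no range indexes for
guards, no algebraic techniques such as fast matrix multiplication, and no walks
that consult a cache and then forget having done so. Finally, the constant
$\gamma$ is at least exponential in the depth of the graph, and we have not built
the implementation. It would be useful to know whether a small set of methods
gives most of the benefit at a practical cost.

\end{document}
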